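# Decomposition without randomization: optimal estimation of additive shape invariant mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike train often superposes the responses to several stimuli, each delayed by a latency of its own. Zhang and Chen modeled such data by an additive shape invariant mixture, identified the model through randomized stimulus times, and left its estimation theory open. We show that the natural variability of the latencies can replace randomization at no cost in the rate of convergence. From one trial on each of $n$ neurons, with any fixed numbers of clusters and overlapping components, we estimate every component at a polynomial rate. The latencies are never observed, may be dependent, and have an unknown bounded density. A component with Fourier decay of order $\beta$ is estimated with squared error of order $n^{-(2\beta-1)/(4\beta+1)}$ if the components of its cluster share this order, or if the latency density is smooth. For $\beta>3/2$ this rate is minimax. It cannot be improved by an oracle that chooses the stimulus times, knows the clusters and the latency distribution, and sees which component caused each spike.

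## 1 Introduction

Modern probes record very many neurons at once, while the number of trials in an experiment remains limited. Within a trial the responses to successive stimuli overlap, their latencies differ between neurons, and the neurons belong to unknown functional groups. Zhang and Chen (2024) combined these features in the *additive shape invariant mixture model*. They proved that it is identifiable when the stimulus times are randomized, proposed a least squares algorithm, and left its statistical theory for future work.

Two questions remain. The first is whether the responses can be separated when their timing cannot be randomized or even observed, as with internally generated events. The second is how much accuracy is lost by having to decompose, align and cluster at once. Both are hardest when each neuron contributes a bounded amount of data. Its latencies and label are then incidental parameters (Neyman and Scott, 1948) and cannot be estimated consistently.

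The available theory concerns observations that contain a single shifted shape. Bigot and Gadat (2010) and Bigot et al. (2013) obtain deconvolution rates when the shift distribution is known. Bigot and Gendre (2013) let the information in each curve diverge. Work on multi-reference alignment treats finite-dimensional signals (Abbe et al., 2019; Dou et al., 2024) and their mixtures (Boumal et al., 2018; Perry et al., 2019). The closest result is that of Al-Ghattas et al. (2025), who prove polynomial upper bounds for one function with power-law Fourier decay and an unknown shift distribution. They use the fact that the second moment factors into a shape term and a shift term. A superposition destroys this factorization, because its moments contain cross terms governed by the unknown joint law of the latencies.

Superpositions appear in shifted factor analysis (Harshman et al., 2003; Mørup et al., 2008) and in the decomposition of event-related potentials (Ouyang et al., 2011). Harshman et al. already suggested that unknown shifts can make a decomposition unique. We know of no convergence rate for such a decomposition at a fixed noise level per curve.

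In this paper we determine the minimax rate for the additive model and show that it is the rate for a single component observed alone. Section 2 states the model and the results. Section 3 constructs the estimator, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Additive shape invariant mixture model with random latencies

### 2.1 Model

We identify the observation window with the circle $\mathbb T=\mathbb R/\mathbb Z$. This covers the setting of Zhang and Chen, in which no response reaches the end of the window. Write $S^uf(t)=f(t-u)$ and $\mathrm e(t)=\exp(-2\pi\mathrm it)$.

Subject $i\in[n]$ has an unobserved label $z_i\in[K]$ and unobserved latencies $\mathbf v_i\in\mathbb T^M$. The pairs $(z_i,\mathbf v_i)$ are independent with an unknown common law $P$. Given these pairs, we observe independent Poisson processes $N_{i,r}$, $r\in[R]$, with intensities
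$$
\lambda_{i,r}=a_{z_i}+\sum_{m\in[M]}S^{v_{i,m}+w_{r,m}}f_{z_i,m}. \tag{1}
$$
The numbers $K,M,R$ are fixed and known. The stimulus times $w_{r,m}$ are arbitrary. With $R=1$, the index $i$ may also run over the trials of one neuron whose latencies vary from trial to trial.

We absorb the mean of each $f_{k,m}$ into $a_k$. The array $\mathbf f=(f_{k,m})$ is then identified with its Fourier coefficients
$$
\phi_{k,m,l}=\int f_{k,m}(t)\,\mathrm e(lt)\,dt,\qquad l\ge1.
$$
Fix $b\in(0,1)$, an integer $J\ge1$ and exponents $\beta_{k,m}>1/2$, and put $\bar\beta_k=\max_m\beta_{k,m}$. We make the following assumptions.

**(A1)** For all $k$, $m$ and $l\ge1$,
$$
b\,l^{-\beta_{k,m}}\le\max_{0\le j<J}|\phi_{k,m,l+j}|\le b^{-1}l^{-\beta_{k,m}}.
$$

**(A2)** If $\pi$ is a permutation of $[M]$ and $f_{k,m}=S^{u_m}f_{k',\pi(m)}$ for all $m$, then $k=k'$, $\pi$ is the identity, and every $u_m$ is zero.

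**(A3)** For each $k$, the only $x\in\mathbb C^M$ with $\sum_m\phi_{k,m,l}x_m^l=0$ for all $l\ge1$ is $x=0$.

**(A4)** For each $k$, $P(z=k)\ge b$, and given $z=k$ the vector $\mathbf v$ has a density bounded by $b^{-1}$.

Assumption (A1) allows individual coefficients to vanish. It holds, for some $b$ and $J$, for every piecewise smooth function whose first discontinuous derivative has order $\beta-1$. Indeed, integration by parts gives $l^\beta\phi_l=\sum_qc_q\mathrm e(lt_q)+O(1/l)$, and a Vandermonde argument gives the lower bound.

Assumption (A2) says that the shapes within a cluster are distinct and aperiodic, and that the clusters are distinct.

Assumption (A3) excludes exact cancellation. If it fails, scale $x$ so that $\max_m|x_m|=1$. The components with $|x_m|=1$ then have shifts whose sum has exponentially decaying coefficients. Thus (A3) holds unless shifted components of one cluster can add up to a real-analytic function.

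Assumption (A4) permits dependent latencies with small support. Some spread is needed, since one trial with constant latencies reveals only the sum of the components. The first simulation setting of Zhang and Chen satisfies (A1)–(A4), with exponents 3 and 2.

Let $\mathcal C$ be any $L^2$-compact set of arrays satisfying (A1)–(A3). Let $\Theta$ consist of the parameters $(\mathbf a,\mathbf f,P)$ for which $\mathbf f\in\mathcal C$, (A4) holds, and the intensities (1) lie in $[0,b^{-1}]$ almost surely. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, are uniform over $\Theta$ unless stated otherwise.

A *relabeling* permutes the clusters and the components within each cluster while preserving the exponents. A relabeling, or a shift of a component, can be compensated by a change of $P$. We enlarge $\mathcal C$ so that it is invariant under both operations.

### 2.2 Identifiability

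Consider the first trial of one subject, and put $x_m=\mathrm e(v_m+w_{1,m})$. Then $x$ lies in $\mathbb U^M$, where $\mathbb U$ is the unit circle. The Fourier coefficients of the random intensity are
$$
y_l=Y_{z,l}(\phi,x),\qquad Y_{k,l}(\phi,x)=\sum_m\phi_{k,m,l}\,x_m^l\qquad(l\ge1),
$$
and $y_{-l}=\bar y_l$. The $y_l$ are not observed, but every polynomial $Q$ in them has an unbiased estimator $U[Q]$ (Lemma 1). Given $L$, write $Y_k=(Y_{k,l})_{l\le L}$.

Our first result expresses the label and the latencies, up to a weight, as such polynomials.

**Proposition 1.** *There exist $L$ and polynomials $Q_{k,m}(\phi;y)$, for $k\in[K]$ and $0\le m\le M$, in the coordinates of $\phi,\bar\phi,y,\bar y$ of frequency at most $L$, with the following property. For all $\phi$, $k,k'\in[K]$, $m\in[M]$ and $x\in\mathbb U^M$,*
$$
\begin{aligned}
Q_{k,0}\{\phi;Y_{k'}(\phi,x)\}&=\mathbf 1(k'=k)\,\Omega_k(\phi,x),\\
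Q_{k,m}\{\phi;Y_{k'}(\phi,x)\}&=\mathbf 1(k'=k)\,\Omega_k(\phi,x)\,x_m.
\end{aligned}\tag{2}
$$
*Here $\Omega_k(\phi,\cdot)$ is a nonnegative trigonometric polynomial, which is not identically zero when $\phi\in\mathcal C$.*

We may increase $L$ freely. We take $L\ge L_0:=6M^2J$, and so large that sequences satisfying (A1) with different exponents cannot have the same moduli at all $l\le L$. We also set
$$
H=(2M+1)J,\qquad D=2(L+MH+2)\max\{1,\max_{k,m}\deg_yQ_{k,m}\}.
$$
Let $\mu(\phi,P)$ be the vector of moments of $(y_l)_{0<|l|\le L}$ of order at most $D$. Let $\|\phi\|_L$ be the Euclidean norm of the coefficients with $l\le L$. Let $\delta(\phi,\phi')$ be the minimum of $\|\phi-\phi'\|_L$ over shifts and relabelings of $\phi'$.

**Proposition 2.** *For all $\phi,\phi'\in\mathcal C$ and all $P,P'$ satisfying (A4),*
$$
\delta(\phi,\phi')\lesssim\|\mu(\phi,P)-\mu(\phi',P')\|.
$$

Since $L$ can be arbitrarily large, the law of a single trial identifies all the components. The bound is Lipschitz even though $P$ is infinite-dimensional, so the low frequencies can be estimated at the parametric rate. Propositions 1 and 2 are proved in Sections A and B.

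### 2.3 Estimation

We use the loss $d(f,g)=\min_u\|S^uf-g\|_2^2$, and write
$$
\rho(\beta)=\frac{2\beta-1}{4\beta+1}.
$$
One part of the main theorem uses smoothness of the latency density.

**(A5)** $|\mathbb E\{\mathrm e(\alpha\cdot\mathbf v)\mid z=k\}|\le b^{-1}|\alpha|^{-4\bar\beta_k-1}$ for all $k$ and all $\alpha\in\mathbb Z^M\setminus\{0\}$.

**Theorem 1.** *There are estimators $\hat{\mathbf f}$ and $\hat{\mathbf f}^\dagger$ that use only $N_{1,1},\dots,N_{n,1}$, and not the stimulus times, for which the following statements hold uniformly over $\Theta$, after a relabeling that may depend on the data.*

**(P1)** *For all $k$ and $m$,*
$$
\mathbb E\,d(\hat f_{k,m},f_{k,m})\lesssim n^{-(2\beta_{k,m}-1)/(4\bar\beta_k+1)}.
$$
*This bound is $n^{-\rho(\beta_{k,m})}$ whenever $\beta_{k,m}=\bar\beta_k$.*

**(P2)** *If (A5) also holds, then for all $k$ and $m$,*
$$
\mathbb E\,d(\hat f^\dagger_{k,m},f_{k,m})\lesssim n^{-\rho(\beta_{k,m})}.
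$$

We compare these rates with those of an *oracle experiment*. Suppose that $a_k+\sum_m\inf f_{k,m}>0$ for every $k$. Split each baseline among the components so that each component has an intensity bounded away from zero. The oracle knows $\mathbf a$, $P$, the stimulus times and all the labels. It observes the events of each component separately in all $R$ trials.

**Theorem 2.** *Fix a parameter that satisfies (A1), (A2) and this positivity condition. Suppose that, given the label, the latencies are independent with $C^\infty$ densities. Let $\beta_{k,m}>3/2$. There is $c>0$ such that, for all large $n$ and any stimulus times, $f_{k,m}$ can be replaced by a function $f^{(n)}$ with the following properties.*

**(P3)** *Its Fourier coefficients have the same moduli as those of $f_{k,m}$, and $\|f^{(n)}-f_{k,m}\|_\infty\to0$.*

**(P4)** *$d(f^{(n)},f_{k,m})\ge c\,n^{-\rho(\beta_{k,m})}$.*

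**(P5)** *The two laws of the oracle's data are within total variation distance $1/2$.*

The two theorems give the minimax rate. Suppose that the parameter in Theorem 2 also satisfies (A3), has bounded intensities, and gives every cluster positive probability. Choose $b$ small. Let $\mathcal C$ consist of the arrays satisfying (A1) in a small closed $L^2$ ball around it, which is an admissible class by Lemma 4.

For large $n$, both parameters of Theorem 2 lie in $\Theta$ and satisfy (A5). By (A2), a nontrivial relabeling moves the array by a fixed positive distance. Le Cam's two-point bound therefore shows that the rate in (P2) is optimal for each component with $\beta_{k,m}>3/2$. The same holds for (P1) when $\beta_{k,m}=\bar\beta_k>3/2$. The range $\beta>3/2$ includes every continuous piecewise smooth response that satisfies (A1).

In these cases, overlap, unknown clusters and lack of randomization leave the rate unchanged. Theorems 1 and 2 are proved in Sections D and E.

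### 2.4 Connections with existing methods

Our contribution is the case $M\ge2$ of Theorem 1. Theorem 2 is a one-component calculation that serves as the benchmark.

Several ingredients come from earlier work.

- Chaining neighboring Fourier coefficients is frequency marching (Bendory et al., 2018). Its continuous limit is the identity of Kotlarski (1967); see Little et al. (2026).
- Algebraic methods for moments under a group action were developed by Bandeira et al. (2023).
- Moment conditions that eliminate a latent distribution are the subject of functional differencing (Bonhomme, 2012).
- The determinants in Section 3.2 are relatives of Prony's method and of the cross-relations of Xu et al. (1995).
- The Wronskian argument in Lemma 3(a) is that of Reznick (2001), and Lemma 2 rests on Nazarov (1994).

## 3 Algorithm

The estimator fits the low frequencies first. It then separates the components within each short window of higher frequencies, and finally joins the windows. No individual label or latency is estimated. We split the subjects into two halves.

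### 3.1 The matching step

Estimate $\mu$ by the average $\hat\mu$ of the corresponding statistics $U[\cdot]$ over the first half. Let $(\tilde\phi,\tilde P)$ minimize $\|\mu(\phi',P')-\hat\mu\|$ over $\phi'\in\mathcal C$ and $P'$ satisfying (A4). The criterion is continuous and the domain is compact, with the weak topology on $P'$, so a measurable minimizer exists.

### 3.2 The separating step

Fix a cluster $k$ and drop it from the notation. Define the weighted expectation
$$
\mathbb E_*(\cdot)=\mathbb E\{\mathbf 1(z=k)\,\Omega(\phi,x)^{2MH}\,(\cdot)\}.
$$
For $\alpha\in\mathbb N_0^M$ with $|\alpha|_1\le MH$, put $X^\alpha=Q_0^{MH-|\alpha|_1}\prod_mQ_m^{\alpha_m}$. By (2), at the true $\phi$,
$$
\mathbb E\big(X^\alpha\overline{X^{\alpha'}}\,y_{l+j}\bar y_{l+j'}\big)=\mathbb E_*\big(x^{\alpha-\alpha'}y_{l+j}\bar y_{l+j'}\big). \tag{3}
$$
Let $T_l$ be the vector of these numbers over all such $\alpha,\alpha'$ and all $j,j'\in\mathcal H=\{0,\dots,H-1\}$. We obtain an estimate $\hat T_l$ by substituting $\tilde\phi$ into the polynomials on the left of (3) and averaging their statistics $U[\cdot]$ over the second half.

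We seek the direction of the window $\psi_{m,l}=(\phi_{m,l+j})_{j\in\mathcal H}$. Let $\mathcal J$ be the set of $M$-tuples of distinct elements of $\mathcal H$. For $\mathbf c\in\mathbb C^{\mathcal J}$ and $I\subset\mathcal H$ with $|I|=M+1$, define
$$
\mathcal D_{l,I}(\mathbf c)=\sum_{(j_0,\dots,j_M)}\operatorname{sgn}(j_0,\dots,j_M)\;y_{l+j_0}\,c_{j_1,\dots,j_M}\prod_mx_m^{j_m},
$$
where the sum runs over the orderings of $I$. Set
$$
\Gamma_l(\mathbf c)=\sum_I\mathbb E_*|\mathcal D_{l,I}(\mathbf c)|^2.
$$
The Hermitian form $\Gamma_l$ is a known linear function of $T_l$. It involves only two high-frequency factors, whatever the value of $M$. This is why $M$ does not enter the rate.

For $\mathbf j\in\mathcal J$ and $j_0\notin\mathbf j$, let $\mathbf j[m\to j_0]$ be $\mathbf j$ with its $m$th entry replaced by $j_0$. For $g\in\mathbb C^{\mathcal H}$, define
$$
\Lambda_m(g,\mathbf c)=\sum_{\mathbf j\in\mathcal J}\sum_{j_0\notin\mathbf j}\big|g_{j_0}c_{\mathbf j}-g_{j_m}c_{\mathbf j[m\to j_0]}\big|^2.
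$$

**Proposition 3.** *Let $l\ge H$ and $\mathbf c_l=(\prod_m\phi_{m,l+j_m})_{\mathbf j\in\mathcal J}$.*

**(P6)** *The kernel of $\Gamma_l$ is spanned by $\mathbf c_l$, and its other eigenvalues are $\gtrsim l^{-2\bar\beta}$.*

**(P7)** *The kernel of $\Lambda_m(\cdot,\mathbf c_l/\|\mathbf c_l\|)$ is spanned by $\psi_{m,l}$, and its other eigenvalues are $\gtrsim1$.*

The proof is in Section C. Let $\hat\Gamma_l$ be the Hermitian part of the form computed from $\hat T_l$, and let $\hat{\mathbf c}_l$ be a unit eigenvector for its least eigenvalue. We take $\hat g_{m,l}$ to be an eigenvector for the least eigenvalue of $\Lambda_m(\cdot,\hat{\mathbf c}_l)$.

The estimator $\hat{\mathbf f}^\dagger$ uses a different $\hat g_{m,l}$ when $l>l_*:=n^{1/(8\bar\beta+2)}$. For $h=j-j'\ne0$, let $G_h(m,m')=\mathbb E_*(x_m^{-h}x_{m'}^h)$. Under (A5),
$$
\mathbb E_*\big(x_m^{-h}y_{l+j}\bar y_{l+j'}\big)=\sum_{m'}G_h(m,m')\,\phi_{m',l+j}\bar\phi_{m',l+j'}+O(l^{-4\bar\beta-2}). \tag{4}
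$$
Indeed, each cross term has a coefficient of size $O(1/l)$, multiplied by boundedly many Fourier coefficients of the latency density at frequencies of order $l$.

In (4), replace the left side by the corresponding entry of $\hat T_l$, replace $G_h$ by its value $\tilde G_h$ at $(\tilde\phi,\tilde P)$, and drop the remainder. Solving the system gives estimates $\hat\Sigma_{m,l}(j,j')$ of $\phi_{m,l+j}\bar\phi_{m,l+j'}$ for $j\ne j'$. We take $\hat g_{m,l}$ to be an eigenvector for the least eigenvalue of
$$
g\mapsto\sum_{j,j',j''\text{ distinct}}\big|g_j\hat\Sigma_{m,l}(j',j'')-g_{j'}\hat\Sigma_{m,l}(j,j'')\big|^2. \tag{5}
$$

### 3.3 The chaining step

Write $g^+$ for $g$ without its first coordinate, and $g^-$ for $g$ without its last. True windows satisfy $\psi_{m,l-1}^+=\psi_{m,l}^-$. Start from $\hat\psi_{m,H}=(\tilde\phi_{m,H+j})_{j\in\mathcal H}$, and for $l>H$ set
$$
\hat\psi_{m,l}=\frac{\langle\hat\psi_{m,l-1}^+,\hat g_{m,l}^-\rangle}{\|\hat g_{m,l}^-\|^2}\;\hat g_{m,l}. \tag{6}
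$$
The inner product is linear in its first argument, and $0/0=0$. The result does not depend on how $\hat g_{m,l}$ is scaled.

### 3.4 Overall estimation procedure

Let $\beta^*=\bar\beta$ for $\hat{\mathbf f}$ and $\beta^*=\beta_m$ for $\hat{\mathbf f}^\dagger$. Put $\ell=\max\{H,n^{1/(4\beta^*+1)}\}$. The estimated coefficients $\hat\phi_{m,l}$ are defined as follows.

1. For $l\le H$, use $\tilde\phi_{m,l}$.
2. For $H<l\le\ell$, project the first coordinate of $\hat\psi_{m,l}$ onto the disc of radius $b^{-1}l^{-\beta_m}$.
3. For $l>\ell$, use zero.

## 4 Discussion

Variability of the latencies is usually treated as an obstacle to decomposition. Under our assumptions it separates the components as well, in terms of rate, as observing each of them alone. Randomization may still improve the constants greatly, and it tells us which stimulus a component belongs to.

Several questions remain. First, for $\beta\le3/2$ we prove polynomial rates but do not claim that they are optimal. The same is true of the rougher components of a cluster when (A5) fails. Second, $R$ is fixed here, and the joint rate in $n$ and $R$ is open. Third, the estimator requires knowledge of the class, and Proposition 1 gives no explicit degrees or constants. The construction shows what is statistically possible, but we have not developed it into a practical algorithm.

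# Supplementary Materials

The norm of a polynomial is the Euclidean norm of its coefficients. Lemmas 1–4 are stated and proved in Section F.

## A Proof of Proposition 1

Fix $\phi^0\in\mathcal C$ and $k\in[K]$.

**Step 1: a fiber with one point.** For each $k'$, let
$$
\mathcal V_{k'}=\{(x,\xi)\in\mathbb C^{2M}:\ Y_{k,l}(\phi^0,x)=Y_{k',l}(\phi^0,\xi)\text{ for all }l\ge1\},
$$
with the diagonal removed if $k'=k$.

Suppose that the projection of $\mathcal V_{k'}$ onto $x$ is Zariski dense. By generic smoothness, the projection is a submersion at some smooth point, so it has a holomorphic section $\xi(x)$ over a ball. Lemma 3(a) gives $\xi_{\pi(m)}=c_mx_m$ and $\phi^0_{k,m,l}=c_m^l\phi^0_{k',\pi(m),l}$ for all $l$. By (A1), neither sequence decays exponentially, so $|c_m|=1$. Then (A2) gives $k'=k$ and $\xi(x)=x$, which was excluded.

We can therefore choose $x^0$ outside all these projections. We choose it with nonzero coordinates and such that the vectors $\tau_m(x^0)$ of Lemma 3(b), formed with $L_0$ frequencies, are independent. By the Hilbert basis theorem, the equations defining the sets $\mathcal V_{k'}$, and those in (A3), can be truncated at some $L\ge L_0$.

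Put $y^0=Y_k(\phi^0,x^0)\in\mathbb C^L$. The fiber of the map $(k',\xi)\mapsto Y_{k'}(\phi^0,\xi)$ over $y^0$ is the single point $(k,x^0)$, and the differential is injective there.

**Step 2: local inversion.** Treat the coefficients of frequency at most $L$ as indeterminates. Let $\mathsf A=\mathbb C[\phi,y]$ and $\mathsf B=\mathbb C[\phi,x]^K$. Make $\mathsf B$ an $\mathsf A$-algebra by sending $y_l$ to $(Y_{k',l})_{k'\in[K]}$. Let $\mathfrak m\subset\mathsf A$ be the maximal ideal of $(\phi^0,y^0)$.

We first show that $\mathsf B_{\mathfrak m}$ is a finite $\mathsf A_{\mathfrak m}$-module. By (A3) and the Nullstellensatz, there is $N$ such that, for each $k'$, the linear map $(g_l)\mapsto\sum_lg_lY_{k',l}(\phi^0,\cdot)$ is onto the forms of degree $N$ in $x$. Here $g_l$ ranges over forms of degree $N-l$.

Apply Cramer's rule to a maximal minor that is nonzero at $\phi^0$. This gives a polynomial $\chi_{k'}(\phi)$, nonzero at $\phi^0$, and identities
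$$
\chi_{k'}(\phi)\,x^\alpha=\sum_lg_{\alpha,l}(\phi,x)\,Y_{k',l}(\phi,x),\qquad|\alpha|_1=N,
$$
in which each $g_{\alpha,l}$ has degree less than $N$ in $x$. Since $\chi_{k'}$ is a unit in $\mathsf A_{\mathfrak m}$, induction on the degree shows that the monomials of degree less than $N$ generate each factor of $\mathsf B_{\mathfrak m}$.

The quotient $\mathsf B/\mathfrak m\mathsf B$ is the coordinate ring of the fiber in Step 1. That fiber is one point with zero tangent space, so the quotient is $\mathbb C$. Nakayama's lemma gives $\mathsf B_{\mathfrak m}=\mathsf A_{\mathfrak m}\cdot1$.

Apply this to the elements of $\mathsf B$ that equal $1,x_1,\dots,x_M$ in the $k$th factor and zero in the others. Clearing denominators gives $s\in\mathsf A\setminus\mathfrak m$ and $q_0,\dots,q_M\in\mathsf A$ such that
$$
q_m\{\phi,Y_{k'}(\phi,x)\}=\mathbf 1(k'=k)\,\omega(\phi,x)\,x_m,\qquad\omega=s\{\phi,Y_k(\phi,x)\},
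$$
with the convention $x_0=1$. These polynomial identities hold for every $\phi$. Moreover $\omega(\phi,x^0)\ne0$ for $\phi$ near $\phi^0$. For such $\phi$, the polynomial $\omega(\phi,\cdot)$ cannot vanish on all of $\mathbb U^M$.

**Step 3: patching.** Cover $\mathcal C$ by finitely many of these neighborhoods, indexed by $\nu$, and take the largest $L$. Then (2) holds with
$$
Q_{k,m}=\sum_\nu q_m^{(\nu)}\,\overline{q_0^{(\nu)}},\qquad\Omega_k=\sum_\nu|\omega^{(\nu)}|^2.\qquad\square
$$

By compactness, each fixed power of $\Omega_k(\phi,\cdot)$ has norm bounded away from zero on $\mathcal C$.

## B Proof of Proposition 2

Let $\xi_k(\phi;y)=(Q_{k,m}/Q_{k,0})_{m\in[M]}$. Let $\Pi(\phi;y)$ be the vector of the polynomials
$$
Q_{k,0}^{L+1}\{y_l-Y_{k,l}(\phi,\xi_k)\}\quad\text{and}\quad|Q_{k,m}|^2-|Q_{k,0}|^2,
$$
for $k\in[K]$, $l\le L$ and $m\in[M]$. By (2), $\Pi\{\phi;Y_k(\phi,x)\}=0$ for all $k$ and all $x\in\mathbb U^M$.

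Write $\epsilon=\|\mu(\phi,P)-\mu(\phi',P')\|$ and $\delta=\delta(\phi,\phi')$. If the proposition fails, there is a sequence of pairs of parameters along which $\delta>0$ and $\epsilon/\delta\to0$. Since $\delta$ is bounded, $\epsilon\to0$. After shifting and relabeling we have $\|\phi-\phi'\|_L=\delta$. Passing to a subsequence, let $\phi\to\phi_\infty$ and $\phi'\to\phi'_\infty$ in $\mathcal C$.

Consider the polynomial $\langle\Pi(\phi';y),\,\Pi(\phi';y)-\Pi(\phi;y)\rangle$. It has degree at most $D$ and coefficients of size $O(\delta)$. It vanishes under $(\phi',P')$ and equals $\|\Pi(\phi';y)\|^2$ under $(\phi,P)$. Hence $\mathbb E_{\phi,P}\|\Pi(\phi';y)\|^2\lesssim\epsilon\delta$, and Lemma 2 gives
$$
\max_k\sup_{x\in\mathbb U^M}\|\Pi\{\phi';Y_k(\phi,x)\}\|\lesssim\sqrt{\epsilon\delta}=o(\delta). \tag{7}
$$

**Step 1: $\delta\to0$.** Fix $k'$. By Lemma 2, $\mathbb E_{\phi',P'}|Q_{k',0}(\phi';y)|^2\gtrsim1$. Since $\epsilon\to0$, the same bound eventually holds under $(\phi,P)$. So there are $k$ and a point $x\in\mathbb U^M$ at which $Q_{k',0}\{\phi'_\infty;Y_k(\phi_\infty,x)\}\ne0$.

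Near that point, put $\xi(x)=\xi_{k'}\{\phi'_\infty;Y_k(\phi_\infty,x)\}$. This is a rational function of $x$, because $\bar x_m=1/x_m$. The limit of (7) gives
$$
|\xi_m(x)|=1,\qquad Y_k(\phi_\infty,x)=Y_{k'}\{\phi'_\infty,\xi(x)\}.
$$
The second identity extends to a complex neighborhood. Lemma 3(a) applies, and the first identity gives $|c_m|=1$. Thus cluster $k'$ of $\phi'_\infty$ agrees with cluster $k$ of $\phi_\infty$ at all $l\le L$, up to shifts and the order of the components.

Two values of $k'$ cannot give the same $k$. Otherwise their sets $Y_{k'}(\phi'_\infty,\mathbb U^M)$ would coincide, contrary to (2). The resulting matching preserves exponents by our choice of $L$. Hence $\delta\to\delta(\phi_\infty,\phi'_\infty)=0$, and the two limits agree at all $l\le L$.

**Step 2: linearization.** Along a further subsequence, the coefficients of $(\phi-\phi')/\delta$ with $l\le L$ converge to a unit vector $h$. Because the shifts were optimal, each $h_{k,m}$ is orthogonal, in the real inner product, to $(\mathrm il\phi_{\infty,k,m,l})_{l\le L}$.

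Fix $k$. Take any $x\in\mathbb U^M$ at which $\Omega_k(\phi_\infty,x)>0$ and the vectors $\tau_m(x)$ of Lemma 3(b), formed from $\phi_\infty$, are independent. Such points form a nonempty open set.

Put $\xi=\xi_k\{\phi';Y_k(\phi,x)\}$. By (2), $\xi=x+O(\delta)$. By (7),
$$
|\xi_m|=1+o(\delta),\qquad Y_k(\phi,x)-Y_k(\phi',\xi)=o(\delta).
$$
Along a subsequence, $(\xi_m/x_m-1)/\delta$ therefore converges to $\mathrm it_m$ with $t_m$ real. Dividing the second relation by $\delta$ yields
$$
Y_k(h,x)=\sum_m\mathrm it_m\tau_m(x).
$$
Lemma 3(b) now gives $h_{k,m,l}=c_ml\phi_{\infty,k,m,l}$, and independence gives $c_m=\mathrm it_m$. The orthogonality then forces $h_{k,m}=0$. This holds for all $k$ and $m$, contradicting $\|h\|=1$. $\square$

## C Proof of Proposition 3

On the event $z=k$, the quantity $\mathcal D_{l,I}(\mathbf c_l)$ is the determinant with first column $(y_{l+j})_{j\in I}$ and further columns $(\phi_{m,l+j}x_m^j)_{j\in I}$, $m\in[M]$. The first column is the combination of the others with coefficients $x_m^l$. Hence $\Gamma_l(\mathbf c_l)=0$.

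For general $\mathbf c$, expand $\mathcal D_{l,I}(\mathbf c)$ as a polynomial in $x$. It has boundedly many terms, each a multiple of a monomial
$$
x_m^{l+j_0+j_m}\prod_{m'\ne m}x_{m'}^{j_{m'}}.
$$
Since $l\ge H$, exactly one exponent is at least $H$, and it identifies $m$. The other exponents identify the $j_{m'}$, and hence the pair $\{j_0,j_m\}$. The coefficient of this monomial is therefore
$$
\pm\big(\phi_{m,l+j_0}c_{\mathbf j}-\phi_{m,l+j_m}c_{\mathbf j[m\to j_0]}\big).
$$
Lemma 2, applied to $\Omega^{MH}$ and $\mathcal D_{l,I}(\mathbf c)$, gives, uniformly in $l$,
$$
\Gamma_l(\mathbf c)\gtrsim\sum_m\Lambda_m(\psi_{m,l},\mathbf c). \tag{8}
$$

Call $j\in\mathcal H$ *good for $m$* if $|\phi_{m,l+j}|\ge b(l+H)^{-\beta_m}$. By (A1), each $m$ has at least $2M+1$ good indices. If $j_0\notin\mathbf j$ is good for $m$, then (8) implies
$$
|c_{\mathbf j}|\lesssim|c_{\mathbf j[m\to j_0]}|+l^{\bar\beta}\,\Gamma_l(\mathbf c)^{1/2}. \tag{9}
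$$

Fix $\mathbf j^*\in\mathcal J$ with each $j^*_m$ good for $m$. Any $\mathbf j$ can be turned into $\mathbf j^*$ by $2M$ such replacements. First replace each entry in turn by a good index outside both the current tuple and $\mathbf j^*$, which excludes at most $2M$ indices. Then replace each entry in turn by $j^*_m$.

By (9), $\Gamma_l(\mathbf c)\gtrsim l^{-2\bar\beta}\|\mathbf c\|^2$ on the hyperplane $c_{\mathbf j^*}=0$. Since $\mathbf c_l\ne0$, the Courant–Fischer theorem gives (P6).

For (P7), note that
$$
\Lambda_m(g,\mathbf c_l)=\sum_{\mathbf j,\,j_0\notin\mathbf j}|g_{j_0}\phi_{m,l+j_m}-g_{j_m}\phi_{m,l+j_0}|^2\prod_{m'\ne m}|\phi_{m',l+j_{m'}}|^2.
$$
This vanishes at $g=\psi_{m,l}$. Now let $g$ vanish at $j_m^*$. For each $j_0\ne j_m^*$, choose $\mathbf j$ with $j_m=j^*_m$ and with its other entries good and different from $j_0$. Keeping only these terms gives
$$
\Lambda_m(g,\mathbf c_l)\gtrsim\|g\|^2\prod_{m'\in[M]}l^{-2\beta_{m'}}\gtrsim\|g\|^2\|\mathbf c_l\|^2.
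$$
The Courant–Fischer theorem gives (P7). $\square$

## D Proof of Theorem 1

**Step 1: low frequencies.** Let $\epsilon=\|\mu(\tilde\phi,\tilde P)-\mu(\phi,P)\|$. Then $\epsilon\le2\|\hat\mu-\mu(\phi,P)\|$, so $\mathbb E\epsilon^2\lesssim1/n$ by Lemma 1. By Proposition 2, we can shift and relabel the true parameter so that $\|\tilde\phi-\phi\|_L\lesssim\epsilon$.

This choice depends only on the first half of the sample. We condition on that half and write $\mathbb E'$ for the conditional expectation. Below, "fixed" means determined by the first half and the true parameter. Fix $k$ and $m$, write $\beta=\beta_m$, and drop $m$ where possible.

**Step 2: errors in the moments.** Write $\hat T_l-T_l=B_l+W_l$, where $B_l$ is fixed and $\mathbb E'W_l=0$. Substituting $\tilde\phi$ for $\phi$ changes $X^\alpha$ by $O(\epsilon)$, and $|y_{l+j}|\lesssim l^{-1/2}$. Hence $\|B_l\|\lesssim\epsilon/l$.

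For any finite family of fixed real-linear maps $\mathcal A_l$ with values in $\mathbb C$, we claim that
$$
\mathbb E'\Big|\sum_l\mathcal A_lW_l\Big|^2\lesssim\frac1n\sum_l\|\mathcal A_l\|^2. \tag{10}
$$
The polynomials in (3) have bounded degree and bounded norm. Every monomial used at frequency $l$ contains one of $y_l,\dots,y_{l+H-1}$, so a given monomial occurs for at most $(D+2)H$ values of $l$. A combination of these polynomials with coefficients $\kappa_l$ thus has squared norm $\lesssim\sum_l|\kappa_l|^2$. Lemma 1, applied to the linear and antilinear parts of the $\mathcal A_l$, gives (10).

**Step 3: errors in the directions.** Suppose that the least eigenvalue of a Hermitian matrix is simple and separated from the others by at least $c$. By the Riesz contour formula, its eigenprojection is a smooth function of Hermitian perturbations of norm at most $c/4$. The derivatives are bounded in terms of $c$ alone.

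For the first construction of $\hat g_l$, put $\sigma_l=l^{2\bar\beta}$ and $\Delta_l=\sigma_l(\hat T_l-T_l)$. Apply this fact to $\sigma_l\Gamma_l$ and then to $\Lambda_m$, using Proposition 3. When $\|\Delta_l\|$ is below a constant, we may scale $\hat g_l$ to be the projection of $\psi_l$ onto its span. Then
$$
\hat g_l=\psi_l+l^{-\beta}\eta_l(\Delta_l), \tag{11}
$$
where $\eta_l$ is a fixed map with $\eta_l(0)=0$, and its first two derivatives are bounded uniformly in $l$.

For the second construction, put $\sigma_l=l^{2\beta}$, and let $\Delta_l$ be $\sigma_l$ times the error of $\hat\Sigma_l$. At the true values, the form (5) equals
$$
\sum_{j,j',j''\text{ distinct}}|\phi_{l+j''}|^2\,|g_j\phi_{l+j'}-g_{j'}\phi_{l+j}|^2.
$$
It vanishes at $\psi_l$. Since there are at least three good indices, it is $\gtrsim l^{-4\beta}\|g\|^2$ when $g$ vanishes at one of them. So (11) holds again.

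For this construction we also need to control the linear system. By Lemma 2, $G_h$ and $\tilde G_h$ have bounded inverses. Their entries are expectations of polynomials $X^\alpha\overline{X^{\alpha'}}$ of degree at most $D$, so $\|\tilde G_h-G_h\|\lesssim\epsilon$.

Combining these facts with (4), in both cases
$$
\Delta_l=\sigma_l\mathcal M_lW_l+B'_l,
$$
where the $\mathcal M_l$ are fixed, uniformly bounded linear maps. The vector $B'_l$ is fixed and satisfies $\|B'_l\|\lesssim\sigma_l\epsilon/l$. In the second construction this bound has the additional term $\sigma_ll^{-4\bar\beta-2}$.

**Step 4: accumulation along the chain.** Let $H<l\le\ell$. Sums and products over $q$ run over $H<q\le l$. First work on the event that $\epsilon^2+\sum_q\|\Delta_q\|^2$ is below a small constant.

Scale each $\hat g_q$ as in (11). Put $\hat g_H=\hat\psi_H$, which equals $\psi_H+O(\epsilon)$ because $2H\le L$. By (6),
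$$
\hat\psi_l=\hat g_l\prod_q\zeta_q,\qquad\zeta_q=\frac{\langle\hat g_{q-1}^+,\hat g_q^-\rangle}{\|\hat g_q^-\|^2}.
$$
We have $\psi_{q-1}^+=\psi_q^-$, and this vector has norm $\gtrsim q^{-\beta}$ by (A1). Thus $\zeta_q=1$ when the errors vanish, and Taylor's theorem gives
$$
\sum_q\log\zeta_q=\sum_q\mathcal A_q\Delta_q+O\Big(\epsilon+\sum_q\|\Delta_q\|^2\Big),
$$
with fixed, uniformly bounded real-linear maps $\mathcal A_q$.

The projection in Section 3.4 does not increase the error, and it ensures that $l^\beta|\hat\phi_l-\phi_l|\le2/b$. Consequently
$$
l^{2\beta}|\hat\phi_l-\phi_l|^2\lesssim\epsilon^2+\Big|\sum_q\mathcal A_q\Delta_q\Big|^2+\sum_q\|\Delta_q\|^2.
$$
This inequality holds on the whole sample space. When its right side is small it follows from the expansion, and otherwise it follows from the bound $2/b$.

Taking expectations and using (10),
$$
l^{2\beta}\,\mathbb E'|\hat\phi_l-\phi_l|^2\lesssim\epsilon^2+\frac1n\sum_q\sigma_q^2+\Big(\sum_q\|B'_q\|\Big)^2. \tag{12}
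$$

**Step 5: the risk.** By Cauchy–Schwarz, $(\sum_q\sigma_q\epsilon/q)^2\lesssim\epsilon^2\sum_q\sigma_q^2$. For $\hat{\mathbf f}$, the expectation of (12) is therefore $\lesssim l^{4\bar\beta+1}/n$. For $\hat{\mathbf f}^\dagger$, it is
$$
\lesssim\frac{l_*^{4\bar\beta+1}}n+\frac{l^{4\beta+1}}n+l_*^{-4\bar\beta-2}\lesssim n^{-1/2}+\frac{l^{4\beta+1}}n.
$$
By Parseval's identity, the risk is at most a constant times
$$
\frac1n\sum_{l\le\ell}l^{4\beta^*+1-2\beta}+\sum_{l>\ell}l^{-2\beta}\lesssim n^{-(2\beta-1)/(4\beta^*+1)},
$$
plus $O(n^{-1/2})$ in the case of $\hat{\mathbf f}^\dagger$. Since $\rho(\beta)<1/2$, both (P1) and (P2) follow. $\square$

## E Proof of Theorem 2

Write $f=f_{k,m}$, $\beta=\beta_{k,m}$ and $\ell=n^{1/(4\beta+1)}$. Constants may depend on the fixed parameter and on $R$.

Let $\vartheta$ be smooth and odd, supported in $\{1\le|t|\le4\}$, and equal to one on $[2,3]$. For a small $\kappa>0$, set $\theta(l)=\kappa\vartheta(l/\ell)$. Define $f^{(n)}$ by multiplying $\phi_l$ by $\exp\{\mathrm i\theta(l)\}$ for all $l\in\mathbb Z$. This function is real, and $\|f^{(n)}-f\|_\infty\lesssim\ell^{1-\beta}$. This proves (P3).

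**Separation.** Let $|u|\le1/2$. By (A2), $f$ has no nontrivial period, so some finite set of frequencies with $\phi_l\ne0$ has greatest common divisor one. These coefficients are unchanged for large $n$, which gives $\|f^{(n)}-S^uf\|_2\gtrsim|u|$.

On the other hand, $\|S^uf-f\|_2\lesssim|u|$ because $\beta>3/2$. The triangle inequality and (A1) now give
$$
\|f^{(n)}-S^uf\|_2\gtrsim\|f^{(n)}-f\|_2\gtrsim\kappa\,\ell^{1/2-\beta}.
$$
This proves (P4).

**Divergence.** The two oracle laws differ only in the events of component $m$ for subjects in cluster $k$. Given the labels, these events are independent of the rest of the data.

Undo the known shifts $w_{r,m}$. The $R$ processes of such a subject can then be generated by randomly splitting one process with intensity $S^vg$. Here $g=R(a'+f)\ge g_0>0$, the number $a'$ is the share of the baseline, and $v$ has a smooth density $p$. Define $g^{(n)}$ in the same way, and note that $\int g^{(n)}=\int g$.

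Let $F_s(t_1,\dots,t_s)=\mathbb E\prod_{q\le s}g(t_q-v)$, and define $F_s^{(n)}$ likewise. The Janossy densities of the two processes are these functions multiplied by $\exp(-\int g)$. Since $F_s\ge g_0^s$, the divergence for one subject satisfies
$$
\chi^2\le\sum_{s\ge1}\frac{g_0^{-s}}{s!}\,\|F_s^{(n)}-F_s\|_2^2. \tag{13}
$$
Write $\langle l\rangle=1+|l|$ and $l_0=-(l_1+\dots+l_s)$, and let $p_l$ be the Fourier coefficients of $p$. By Parseval's identity and (A1),
$$
\|F_s^{(n)}-F_s\|_2^2\le C^s\sum_{l_1,\dots,l_s}|p_{l_0}|^2\,\Big|\sum_{q=1}^s\theta(l_q)\Big|^2\prod_{q=1}^s\langle l_q\rangle^{-2\beta}.
$$
For $s=1$ this is $O(\kappa^2\ell^{-4\beta-1})$, because $p$ is smooth.

For $s\ge2$ we may, at the cost of a factor $s^2$, assume that $|l_1|\ge|l_2|\ge|l_q|$ for all $q\ge3$. Only terms with $|l_1|\ge\ell$ contribute. Since $\theta$ is odd with Lipschitz constant $O(\kappa/\ell)$,
$$
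\Big|\sum_{q=1}^s\theta(l_q)\Big|\lesssim\frac\kappa\ell\Big(|l_1+l_2|+\sum_{q\ge3}|l_q|\Big)\le\frac{2\kappa}\ell\,\langle l_0\rangle\prod_{q\ge3}\langle l_q\rangle.
$$
We also have $\langle l_1\rangle\le s\langle l_0\rangle\langle l_2\rangle$. Summing over $l_0,l_1,l_3,\dots,l_s$, which determine $l_2$, gives
$$
\|F_s^{(n)}-F_s\|_2^2\le\frac{C^s\kappa^2}{\ell^2}\Big(\sum_{|l_1|\ge\ell}\langle l_1\rangle^{-4\beta}\Big)\Big(\sum_{l_0}\langle l_0\rangle^{2\beta+2}|p_{l_0}|^2\Big)\Big(\sum_l\langle l\rangle^{2-2\beta}\Big)^{s-2}.
$$
The last series converges because $\beta>3/2$. By (13), $\chi^2\le C\kappa^2\ell^{-4\beta-1}=C\kappa^2/n$.

For $n$ subjects the divergence is at most $\exp(C\kappa^2)-1$. Choosing $\kappa$ small proves (P5). $\square$

## F Auxiliary lemmas

**Lemma 1.** *There is a linear map from polynomials $Q$ in $(y_l)_{l\ne0}$ to statistics $U[Q]$ of one spike train such that $\mathbb EU[Q]=\mathbb EQ(y)$ and $\mathbb E|U[Q]|^2\le C\|Q\|^2$. The constant depends only on $b$ and the degree of $Q$.*

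*Proof.* It suffices to treat $Q$ homogeneous of degree $s$. Replace each monomial $y_{l_1}\cdots y_{l_s}$, where $l_1\le\dots\le l_s$, by $\mathrm e(l_1t_1+\dots+l_st_s)$. This gives a function $h$ on $\mathbb T^s$ with $\|h\|_2=\|Q\|$.

Let $U[Q]$ be the sum of $h$ over ordered $s$-tuples of distinct events. Given the intensity $\lambda$, the multivariate Mecke formula shows that its mean is $\int h\,\lambda^{\otimes s}=Q(y)$.

Let $N$ be the number of events. Cauchy–Schwarz gives $|U[Q]|^2\le N^s\sum|h|^2$, with the sum over the same tuples. A second use of the Mecke formula gives $\mathbb E|U[Q]|^2\le b^{-s}\,\mathbb E(N+s)^s\,\|h\|_2^2$. $\square$

**Lemma 2.** *Let $g$ and $h$ be trigonometric polynomials on $\mathbb U^M$ with at most $s$ terms each. Under (A4),*
$$
\mathbb E\{\mathbf 1(z=k)\,|g(x)h(x)|^2\}\ge c\,\|g\|^2\|h\|^2,
$$
*where $c>0$ depends only on $s$ and $b$.*

*Proof.* We may take $s\ge2$. We use the following theorem of Nazarov (1994). There is an absolute constant $A$ such that, if $p$ is a trigonometric polynomial on $\mathbb T$ with at most $s$ terms and $E\subset\mathbb T$ has positive measure, then the sum of the moduli of the coefficients of $p$ is at most $(A/|E|)^{s-1}\sup_E|p|$. Hence, for $p\ne0$, the set $\{|p|\le\varepsilon\|p\|\}$ has measure at most $A\varepsilon^{1/(s-1)}$.

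Regard $g\ne0$ as a function on $\mathbb T^M$. Choose $\nu\in\mathbb Z^M$ whose inner products with the frequencies of $g$ are distinct. For each $v$, the polynomial $t\mapsto g(v+t\nu)$ has norm $\|g\|$. Integrating the preceding bound over $v$ shows that it also holds for $g$ on $\mathbb T^M$.

By (A4), for small $\varepsilon$ each of the events $|g|\le\varepsilon\|g\|$ and $|h|\le\varepsilon\|h\|$ has conditional probability at most $1/4$. The claim follows with $c=b\varepsilon^4/2$. $\square$

**Lemma 3.** *Let $\phi$ and $\phi'$ satisfy (A1), and let $L\ge L_0$.*

*(a) Let $\xi$ be a holomorphic map from a ball in $\mathbb C^M$ to $\mathbb C^M$ with $Y_{k,l}(\phi,x)=Y_{k',l}\{\phi',\xi(x)\}$ for all $l\le L$, where $L=\infty$ is allowed. Then there are a permutation $\pi$ and constants $c_m\ne0$ such that $\xi_{\pi(m)}=c_mx_m$ and $\phi_{k,m,l}=c_m^l\phi'_{k',\pi(m),l}$ for all $l\le L$.*

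*(b) The vectors $\tau_m(x)=(l\phi_{k,m,l}x_m^l)_{l\le L}$, $m\in[M]$, are linearly independent for $x$ outside a proper algebraic set. Suppose that $(\sum_mh_{m,l}x_m^l)_{l\le L}$ lies in their span for all $x$ in a nonempty open subset of $\mathbb U^M$. Then $h_{m,l}=c_ml\phi_{k,m,l}$ for some constants $c_m$.*

*Proof.* (a) Discard any $\xi_m$ that vanishes identically. Sort the functions $x_m$ and the remaining $\xi_m$ into proportionality classes, with representatives $g_1,\dots,g_s$, where $s\le2M$. Choose a point at which no $g_j$ vanishes and a direction in which their logarithmic derivatives at that point are distinct.

The Wronskian of $g_1^l,\dots,g_s^l$ in this direction, at this point, equals $\prod_jg_j^l$ times a polynomial in $l$ of degree $\binom s2$. Its leading coefficient is the Vandermonde determinant of the logarithmic derivatives, which is nonzero. So these powers are linearly independent for all but fewer than $2M^2$ values of $l$.

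By (A1), each $m$ has a nonexceptional $l\le L_0$ with $\phi_{k,m,l}\ne0$. The identity at this $l$ forces the class of $x_m$ to contain a coordinate of $\xi$. The $M$ classes of the $x_m$ are distinct, so each contains exactly one such coordinate. Comparing the coefficients of $x_m^l$ completes the proof of (a).

(b) Choose distinct $l_1,\dots,l_M\le L_0$ with $\phi_{k,m,l_m}\ne0$. In the minor on these rows, the monomial $\prod_mx_m^{l_m}$ has a nonzero coefficient. This proves independence.

For the second claim, fix $m$ and choose $l^*\in(2MJ,L_0]$ with $\phi_{k,m,l^*}\ne0$. Given $l\ne l^*$, choose for the indices $m'\ne m$ distinct frequencies $l_{m'}\le2MJ$, different from $l$, with $\phi_{k,m',l_{m'}}\ne0$.

The minor of the $M+1$ vectors on the rows $l$, $l^*$ and $l_{m'}$ vanishes on an open subset of $\mathbb U^M$, and hence identically. Since $l+l^*$ exceeds each of these row indices, the coefficient of $x_m^{l+l^*}\prod_{m'\ne m}x_{m'}^{l_{m'}}$ in this minor is
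$$
\pm\big(h_{m,l}\,l^*\phi_{k,m,l^*}-h_{m,l^*}\,l\phi_{k,m,l}\big)\prod_{m'\ne m}l_{m'}\phi_{k,m',l_{m'}}.
$$
It must be zero, which gives the claim with $c_m=h_{m,l^*}/(l^*\phi_{k,m,l^*})$. $\square$

**Lemma 4.** *The mean-zero arrays satisfying (A1) form an $L^2$-compact set. Those that also satisfy (A2) and (A3) form a relatively open subset.*

*Proof.* The set is closed, and its coefficients are dominated by a square-summable sequence, so it is compact.

Suppose that a sequence of such arrays converges to an array satisfying (A2) and (A3). If infinitely many terms violate (A3), take solutions $x$ of unit norm. A limit point of these solutions violates (A3) for the limiting array, which is a contradiction.

If infinitely many terms violate (A2), pass to a subsequence on which $k$, $k'$ and $\pi$ are constant and the shifts converge. Assumption (A2) for the limit shows that $k=k'$, that $\pi$ is the identity, and that the shifts tend to zero. Each shift $u_m$ is then a period of its component. By (A1), $lu_m\in\mathbb Z$ for some $l\le J$. So the shifts are eventually zero, which is again a contradiction. $\square$
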